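\documentclass{lmcs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\Nx}{\mathcal{N}^1}
\newcommand{\Un}{\mathbin{\mathcal{U}^1}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Val}{\mathrm{Val}}

\begin{document}

\title[Relative Completeness is Undecidable]{Variant Proofs over Arithmetic: Relative Completeness is Undecidable for CTL, and so is Analyticity of Regular Tree Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Proofs by invariants and variants reduce a temporal property of a machine to first-order proof obligations and to the well-foundedness of orders. Recent work on the temporal Event-B logic TREBL raises the question of the largest fragment for which this method is relative complete. We show that this fragment is undecidable. Machines are specified in first-order arithmetic, and invariants and variants may be defined in arithmetic or by well-founded recursion. From a two-counter machine $T$ we compute a CTL formula. If $T$ halts, one invariant and two variants suffice to prove each valid instance of the formula. If $T$ does not halt, the set of valid instances is $\Sigma^1_1$-hard, and no calculus with such proof obligations is sound and complete for it. The result for CTL uses unbounded non-determinism; with one fairness constraint it holds for machines with at most two successors per state. It follows that it is undecidable whether a regular language of infinite binary trees is analytic, and that Wadge reducibility between regular tree languages is undecidable.
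\end{abstract}

\maketitle

\section*{Introduction}

In state-based methods such as Event-B~\cite{Abr10} a property of all traces of a machine is proved by looking at single steps. An invariant shows that something never happens. A variant, i.e. a term with values in a well-founded set, shows that something cannot go on forever. Hoang and Abrial gave derivation rules of this kind for existence, progress and persistence conditions~\cite{HA11}, and Ferrarotti et al. studied their completeness for a fragment of linear-time logic~\cite{FRS24}.

Schewe et al. extended this work to the branching-time logic TREBL, which also has operators that refer to a single trace~\cite{SFR26}. They remark that TREBL does not appear to be a maximal fragment with sound and relative complete rules, and they propose to add UNTIL formulae and further definable sets of traces. With Boolean connectives and next-state operators, the first addition leads to CTL~\cite{CE81} and the second to CTL with fairness. This raises the question addressed here: for which formulae of these logics can the method of invariants and variants be made complete?

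\paragraph{Rationale and Scope.}
The question depends on the language in which invariants are written. If that language can already define the sets of states that satisfy temporal formulae, complete systems are known for all of CTL$^*$, see e.g.~\cite{GP08}. We want the reduction to remove the reasoning about infinite traces. We therefore consider machines specified in first-order arithmetic, and admit invariants and variants that are defined in arithmetic or by recursion along a well-founded order. Apart from this the rules are arbitrary. In particular, they may use refinements and auxiliary variables.

In this setting a formula has a complete calculus iff its set of valid instances is $\Pi^1_1$. This connection is classical~\cite{AP86,Har86}. One might expect the formulae in question to be those that never assert the existence of an infinite trace. However, by a theorem of Lusin the trees with \emph{exactly one} infinite branch form a coanalytic set~\cite[18.11]{Kec95}. Other parts of a formula can thus force an infinite trace to be definable. We show that it cannot be decided whether they do.

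The same question arises in automata theory, where one wants to compute the topological complexity of a regular language of infinite trees. For deterministic automata, Niwi\'nski and Walukiewicz decided whether the language is Borel~\cite{NW03}, and Murlak decided Wadge reducibility~\cite{Mur08}. Skrzypczak and Walukiewicz decided whether the language of a B\"uchi automaton is Borel~\cite{SW16}. For arbitrary regular languages membership in some low Wadge classes is decidable~\cite{BCPS19}; see also the discussion in~\cite{NPS25}. Undecidability is known for stronger devices such as pushdown automata on infinite words~\cite{Fin03}. To our knowledge it was open whether analyticity or Wadge reducibility is decidable for regular tree languages.

\paragraph{Contribution of this Article.}
We prove three undecidability results.
\begin{enumerate}
\item It is undecidable whether a CTL formula has a sound and relative complete variant calculus, in the sense just described, for arithmetical machines with unbounded non-determinism (Theorem~\ref{thm-main}).
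\item For CTL with one fairness constraint the same holds for arithmetical machines with at most two successors per state (Theorem~\ref{thm-fair}).
\item It is undecidable whether a regular language of infinite binary trees is analytic. Wadge reducibility and Wadge equivalence of such languages are undecidable, even if the second language is fixed (Theorem~\ref{thm-trees}).
\end{enumerate}

\noindent
The main step is Lemma~\ref{lem-def}. Consider the states in which an infinite path of marked states begins, and suppose that this set is subject to constraints whose violations are finite. Then either the set is hyperarithmetical, or at some state infinitely many of its ordinal approximations satisfy the constraints as well. In the second case we use these ordinals as the tokens of a counter system, which can then be forced to check that a given machine does not halt. The simulation is unreliable, as a decrement may fail to remove a token. We deal with this by the budget argument of Demri and Lazi\'c~\cite{DL09}, which goes back to Mayr~\cite{May03} and to Ouaknine and Worrell~\cite{OW06}. Representing a counter by individually monitored data values is also an idea from~\cite{DL09}.

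\paragraph{Organisation of the Article.}
Section~\ref{sec:logic} defines the logic and the variant calculi. Section~\ref{sec:rule} gives a derivation rule for one-trace invariance and a criterion for the definability of the invariant it needs. Section~\ref{sec:formula} associates a formula with each two-counter machine. Section~\ref{sec:main} proves the theorems, and Section~\ref{sec:discussion} discusses them.

\section{Temporal Logic and Variant Calculi}\label{sec:logic}

We use the notation of~\cite{SFR26} with the usual semantics over traces. No result of that article is needed.

\subsection{Machines and Structures}

A \emph{structure} $K$ consists of a countable set of states, a successor relation $\to$, an initial state, and a set of states for each of finitely many propositions. Structures with state set $\mathbb{N}$ and initial state $0$ are points of a Cantor space.

An \emph{arithmetical machine} $M$ is an Event-B machine whose variables range over $\mathbb{N}$ and whose initialisation, guards and before-after predicates are formulae of first-order arithmetic. Finite sets and lists are available by coding. We regard an arithmetical state formula for each proposition as part of $M$. Thus $M$ determines a structure for each of its initial states. A state may have infinitely many successors.

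\subsection{Temporal Operators}

CTL formulae are built from propositions by Boolean connectives and three operators:
\begin{itemize}
\item $\Nx\varphi$ holds in $x$ iff some successor of $x$ satisfies $\varphi$;
\item $\varphi \Un \psi$ holds in $x$ iff there is a path $x = x_0 \to \dots \to x_n$, $n \ge 0$, such that $x_n$ satisfies $\psi$ and all earlier states satisfy $\varphi$;
\item $\square^1\varphi$ holds in $x$ iff all states of some infinite path from $x$ satisfy $\varphi$.
\end{itemize}
We put $\square\varphi \equiv \neg(\mathbf{true} \Un \neg\varphi)$. In~\cite{SFR26} the operator $\square^1$ also admits traces that end in a deadlock. This makes no difference for the CTL formulae constructed below, as they exclude deadlocks.

We write $K \models \Phi$ if the initial state satisfies $\Phi$, and $M \models \Phi$ if all initial states of $M$ do. Let $\Mod(\Phi)$ be the set of structures on $\mathbb{N}$ that satisfy $\Phi$, and $\Val(\Phi)$ the set of codes of arithmetical machines that satisfy $\Phi$.

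\subsection{Variant Calculi}

\begin{defi}\label{def-calculus}
A \emph{variant calculus} for $\Phi$ is a decidable set of derivations. From each derivation one can compute an arithmetical machine $M$, for which it claims $\Phi$, and finitely many \emph{proof obligations} of the following kinds:
\begin{enumerate}
\item a sentence of first-order arithmetic;
\item the statement that a given arithmetically defined relation is well-founded;
\item the statement that such a relation is well-founded and that a first-order sentence holds of predicates defined by arithmetical recursion along it.
\end{enumerate}
We write $M \vdash \Phi$ if all obligations of some derivation for $M$ are true. The calculus is \emph{sound and relative complete} for a class of machines if $M \vdash \Phi$ and $M \models \Phi$ are equivalent for all $M$ in the class. If no class is named, we mean all arithmetical machines.
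\end{defi}

\noindent
A derivation may contain other temporal formulae, invariants, variants, and a chain of refinements with the usual Event-B proof obligations. Only the form of the obligations at its leaves is restricted.

The classes $\Sigma^1_1$, $\Pi^1_1$ and $\Delta^1_1$ are the effective ones; \emph{analytic} and \emph{coanalytic} refer to their boldface versions. We use the following standard facts~\cite{Mos09,Sac90}.
\begin{description}
\item[F1] $\Sigma^1_1$ and $\Pi^1_1$ are closed under $\wedge$, $\vee$, number quantifiers and $\Delta^1_1$ substitutions. Truth in first-order arithmetic is $\Delta^1_1$.
\item[F2] For every $\Pi^1_1$ set $A \subseteq \mathbb{N}$ there is a computable sequence of linear orders $W_e$ on $\mathbb{N}$ such that $e \in A$ iff $W_e$ is well-founded. Some such $A$ is not $\Sigma^1_1$. The set of all ill-founded linear orders on $\mathbb{N}$ is not coanalytic.
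\item[F3] (Kleene; \cite[4D.3]{Mos09}) If $A(K,S)$ is $\Pi^1_1$, then so is $\exists S \in \Delta^1_1(K)\; A(K,S)$.
\item[F4] (Spector) The rank of a well-founded $\Sigma^1_1$ relation on $\mathbb{N}$ is a computable ordinal.
\end{description}

\begin{lem}\label{lem-pi}
$\Phi$ has a sound and relative complete variant calculus iff $\Val(\Phi)$ is $\Pi^1_1$.
\end{lem}

\proof
Every proof obligation is, uniformly, a $\Pi^1_1$ statement. For the third kind we quantify universally over the solutions of the recursion equations. Hence $\{ M \mid M \vdash \Phi \}$ is $\Pi^1_1$ for every variant calculus. Conversely, if $\Val(\Phi)$ is $\Pi^1_1$, then F2 reduces $M \models \Phi$ to one obligation of the second kind.\qed

Call $\Phi$ \emph{hard} if an oracle algorithm computes from every linear order $W$ on $\mathbb{N}$ a structure $K_W$ such that $K_W \models \Phi$ iff $W$ is ill-founded. For computable $W$ we obtain effectively an arithmetical machine with structure $K_W$. It has one variable and one event, which chooses a successor.

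\begin{lem}\label{lem-hard}
If $\Phi$ is hard, then $\Mod(\Phi)$ is not coanalytic and $\Val(\Phi)$ is $\Sigma^1_1$-hard. No variant calculus for $\Phi$ is sound and relative complete for a class that contains the machines $K_W$ with computable $W$.
\end{lem}

\proof
This follows from F2, as derivability is $\Pi^1_1$.\qed

\begin{exa}
If $\square^1$ occurs only negatively in $\Phi$, then $\Val(\Phi)$ is $\Pi^1_1$ by F1. The formula $\square^1 p$ is hard: add a greatest element to $W$ as initial state, let $p$ hold in all elements, and let each step decrease the current element or move to a looping $\neg p$-state. So with unbounded non-determinism the rules of~\cite{SFR26} for one-trace invariance cannot be made complete in the sense of Definition~\ref{def-calculus}.
\end{exa}

\section{A Sound Derivation Rule for One-Trace Invariance}\label{sec:rule}

Let $\pr{mk}$ be a Boolean combination of propositions. We call the states satisfying it \emph{marked}. We consider formulae $\Psi(\square^1\pr{mk})$, in which the subformula $\square^1\pr{mk}$ may occur both positively and negatively.

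\subsection{Ranks and Variants}

Let $R$ be the set of marked states of a structure, and $R_\infty \subseteq R$ the set of states satisfying $\square^1\pr{mk}$. The states in $R \setminus R_\infty$ are called \emph{well-founded}. They have ordinal ranks
\[ \rho(x) = \sup \{ \rho(y)+1 \mid x \to y,\; y \in R \} \; . \]
For $x \in R_\infty$ put $\rho(x) = \infty$, which is above all ordinals. Let $R_\alpha = \{ x \in R \mid \rho(x) \ge \alpha \}$. These sets obey the recursion
\begin{equation}\label{eq-rec}
R_0 = R, \qquad R_{\alpha+1} = \{ x \in R \mid \exists y \in R_\alpha\; x \to y \}, \qquad R_\lambda = \bigcap_{\alpha<\lambda} R_\alpha \;\text{ for limits } \lambda .
\end{equation}
If $\alpha < \rho(x) < \infty$, then $x$ has a marked successor of rank at least $\alpha$. By induction we get:
\begin{equation}\label{eq-descent}
\text{if } \alpha \le \rho(x) < \infty, \text{ a path of marked states leads from } x \text{ to a state of rank } \alpha .
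\end{equation}

For a state predicate $I$ and a term $t$ with values in a well-founded set, let $\mathrm{var}(t,I)$ say: if the current state satisfies $\pr{mk} \wedge \neg I$, then every marked successor satisfies $\neg I$ and has a smaller value of $t$.

\begin{lem}\label{lem-rule}
The following derivation rule is sound:
\[ \mathrm{ELIM}: \quad \dfrac{M \vdash \square (I \rightarrow \pr{mk} \wedge \Nx I) \qquad M \vdash \square\,\mathrm{var}(t,I) \qquad M \vdash \Psi(I)}{M \vdash \Psi(\square^1 \pr{mk})} \]
\end{lem}

\proof
On the reachable states the first antecedent gives $I \subseteq R_\infty$, and the second gives $R_\infty \subseteq I$.\qed

The rule can only be applied if $R_\infty$ is definable. We now give a criterion for this.

\subsection{Definability of the Invariant}

An \emph{error formula} $\eta$ is built by $\wedge$, $\vee$, $\Nx$ and $\Un$ from Boolean combinations of propositions and from two further symbols $I^+$ and $I^-$, which are never negated. For $P,Q \subseteq R$ we write $\eta(P,Q)$ if $I^+$ is interpreted by $P$ and $I^-$ by $Q$. We abbreviate $\eta(S, R \setminus S)$ by $\eta[S]$.

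Error formulae are monotone in $P$ and $Q$. They also have finite witnesses: if $u \models \eta(P,Q)$, then $u \models \eta(P',Q')$ for some finite $P' \subseteq P$ and $Q' \subseteq Q$. Both facts follow by induction on $\eta$. We call an ordinal $\alpha$ \emph{safe} for $u$ if $u \not\models \eta[R_\alpha]$.

\begin{lem}\label{lem-def}
Let $K$ be a structure and $\eta$ an error formula such that
\begin{enumerate}
\item no state in $R_\infty$ satisfies $\eta[R_\infty]$, and
\item for each well-founded marked state $u$ only finitely many $\alpha < \rho(u)$ are safe for $u$.
\end{enumerate}
Then $R_\infty$ is $\Delta^1_1(K)$.
\end{lem}

\proof
Clearly $R_\infty$ is $\Sigma^1_1(K)$. We give a $\Sigma^1_1(K)$ definition of $R \setminus R_\infty$.

For $x,y \in R$ write $x \preceq y$ iff $\rho(x) \le \rho(y)$. Call $Z \subseteq R \times R$ a simulation if for all $(x,y) \in Z$ every marked successor of $x$ is $Z$-related to some marked successor of $y$. The relation $\preceq$ is a simulation, and by induction on $\rho(y)$ it contains every simulation. Hence $\preceq$ is $\Sigma^1_1(K)$. For marked states define:
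\begin{itemize}
\item $F(u,b,a)$ holds iff there are finite $P,Q \subseteq R$ with $u \models \eta(P,Q)$ such that $b \preceq x$ for all $x \in P$ and $y \preceq a$ for all $y \in Q$;
\item $D(u,w)$ holds iff for every marked successor $b_0$ of $u$ there are $b_1, \dots, b_l$, $l \ge 0$, with $F(u,b_j,b_{j+1})$ for all $j<l$ and $b_l \preceq w$;
\item $u \in E$ holds iff there are $u = u_0, \dots, u_n$, $n \ge 0$, with $D(u_j,u_{j+1})$ for all $j<n$ such that $u_n$ has no marked successor.
\end{itemize}
By F1 the set $E$ is $\Sigma^1_1(K)$. We show $E = R \setminus R_\infty$.

Let $u \in R_\infty$. Suppose that $F(u,b,a)$ holds with witnesses $P,Q$, and that $b \in R_\infty$. Then $P \subseteq R_\infty$. If $a$ were well-founded, we would have $Q \subseteq R \setminus R_\infty$ and thus $u \models \eta[R_\infty]$, contradicting the first assumption. So $a \in R_\infty$. As $u$ has a successor in $R_\infty$, it follows that $D(u,w)$ implies $w \in R_\infty$. Every state in $R_\infty$ has a marked successor, hence $u \notin E$.

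Now let $u$ be well-founded. We prove $u \in E$ by induction on $\rho(u)$. The case $\rho(u)=0$ is clear. Otherwise the second assumption gives $\beta < \rho(u)$ such that no $\alpha$ with $\beta < \alpha < \rho(u)$ is safe for $u$. By (\ref{eq-descent}) there is a state $w$ of rank $\beta$, and $w \in E$ by induction. It remains to show $D(u,w)$.

Let $b$ be any marked state whose rank $\alpha$ satisfies $\beta < \alpha < \rho(u)$. As $\alpha$ is not safe, there are finite $P \subseteq R_\alpha$ and $Q \subseteq R \setminus R_\alpha$ with $u \models \eta(P,Q)$. Let $a$ have maximal rank in $Q \cup \{w\}$. Then $F(u,b,a)$ and $\rho(a) < \rho(b)$ hold. Starting from a marked successor of $u$ we can repeat this step as long as the rank exceeds $\beta$. After finitely many steps we reach a state $b_l \preceq w$.\qed

\section{Temporal Formulae for Counter Machines}\label{sec:formula}

Let $T$ be a deterministic machine with two counters $c_1,c_2$, both initially zero, and initial label $l_0$. An instruction increments a counter, or tests a counter and decrements it if it is positive, or halts. Halting is undecidable~\cite{Min67}. We assume that $T$ executes infinitely many increments if it does not halt. This is achieved by inserting an increment and a decrement before every instruction.

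\subsection{Counter Systems with Faults}

We define a system $\mathcal{S}_T$ with counters $c_1,c_2,s,p$. Each transition carries one operation $\mathit{inc}\,c$, $\mathit{dec}\,c$ or $\mathit{zero}\,c$. An arrow with several operations abbreviates a sequence of transitions through fresh control states. The transitions are
\[ q_{\mathrm{in}} \xrightarrow{\mathit{inc}\,p} q_{\mathrm{in}}, \qquad q_{\mathrm{in}} \xrightarrow{\mathit{zero}\,s} q_0, \qquad q_0 \xrightarrow{\mathit{zero}\,p} q_{\mathrm{f}}, \qquad q_0 \xrightarrow{\mathit{dec}\,p} l_0 , \]
together with the following ones:
\begin{itemize}
\item $l \xrightarrow{\mathit{dec}\,p;\ \mathit{inc}\,c_i} l'$ and $l \xrightarrow{\mathit{zero}\,p} q_{\mathrm{cl}}$, if instruction $l$ increments $c_i$ and continues at $l'$;
\item $l \xrightarrow{\mathit{zero}\,c_i} l'$ and $l \xrightarrow{\mathit{dec}\,c_i;\ \mathit{inc}\,s} l''$, if instruction $l$ continues at $l'$ for $c_i = 0$ and otherwise decrements $c_i$ and continues at $l''$;
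\item $q_{\mathrm{cl}} \xrightarrow{\mathit{dec}\,c;\ \mathit{inc}\,p} q_{\mathrm{cl}}$ for $c \in \{c_1,c_2,s\}$, and $q_{\mathrm{cl}} \xrightarrow{\mathit{zero}\,c_1;\ \mathit{zero}\,c_2;\ \mathit{zero}\,s} q_0$.
\end{itemize}
No transition leaves $q_{\mathrm{f}}$ or a halting instruction.

A \emph{run} starts in $q_{\mathrm{in}}$ with all counters zero. An increment adds one, and $\mathit{zero}\,c$ requires $c=0$. A decrement either subtracts one from a positive counter, or is a \emph{fault} and changes no counter. A run has \emph{load} $k$ if it leaves $q_{\mathrm{in}}$ after exactly $k$ increments.

\begin{lem}\label{lem-counter}
If $T$ does not halt, one can compute for every $k$ a run $\pi_k$ with load $k$ that has no fault and ends in $q_{\mathrm{f}}$. If $T$ halts, there is a $k$ such that no run with load $k$ reaches $q_{\mathrm{f}}$.
\end{lem}

\proof
In $q_0$ all counters except $p$ are zero. Call the part of a run between two consecutive visits to $q_0$ a pass. Apart from the first decrement, the decrements and increments of a pass come in pairs. So a pass with $f$ faults changes $p$ by $f-1$.

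If $T$ does not halt and $p>0$, simulate $T$ without faults until an increment instruction finds $p=0$. Then return to $q_0$ via $q_{\mathrm{cl}}$. After $k$ such passes we can move to $q_{\mathrm{f}}$.

Suppose $T$ halts after $h$ increments, and let $k=h+1$. If a run leaves $q_0$ with $p \ge k$ and makes no fault, it simulates $T$ exactly and finds $p>0$ at each increment instruction. So it never returns to $q_0$. Hence every pass that begins with $p \ge k$ has a fault and ends with $p \ge k$. In a run with load $k$ the transition to $q_{\mathrm{f}}$ is therefore never enabled.\qed

\subsection{Definition of the Formula}

We use propositions $\pr{reg}$, $\pr{start}$, $\pr{lad}_q$ for the control states $q$ of $\mathcal{S}_T$, and $\pr{pos}_{t,b}$ for the transitions $t$ and the \emph{colours} $b \in \{0,1\}$. We speak of \emph{registers}, \emph{start states}, \emph{ladder states} and \emph{positions}. Let $\pr{lad}$ and $\pr{pos}$ be the disjunctions of all $\pr{lad}_q$ and of all $\pr{pos}_{t,b}$, and put
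\[ \pr{mk} \equiv \pr{reg} \vee \pr{lad}, \qquad \pr{in} \equiv \pr{lad} \vee \pr{pos} \; . \]
The formula $\pr{inc}_{c,b}$ holds in the positions of colour $b$ whose transition has the operation $\mathit{inc}\,c$. The formulae $\pr{dec}_{c,b}$ and $\pr{zero}_{c,b}$ are defined in the same way. An omitted index stands for the disjunction over its values.

The intention is that every marked state carries a test, which simulates $\mathcal{S}_T$ in rounds. A round descends through some ladder states and then enters a position. The descent selects a rank, and the register attached to the position determines which tokens the operation affects.

A ladder state \emph{offers} an increment transition $t$ if it has a $\pr{pos}_{t,b}$-successor for both colours $b$. It offers any other transition $t$ if it has such a successor for at least one colour. Let $\pr{shape}$ be the conjunction of the following conditions on a state, all of which can be written with $\Nx$ and Boolean connectives.
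\begin{description}
\item[S1] Exactly one proposition holds.
\item[S2] A marked state has a $\pr{start}$-successor, and a start state has a $\pr{lad}_{q_{\mathrm{in}}}$-successor.
\item[S3] A $\pr{pos}_{t,b}$-state has a $\pr{reg}$-successor and a $\pr{lad}_q$-successor, where $q$ is the target of $t$.
\item[S4] All marked successors of a $\pr{lad}_q$-state are $\pr{lad}_q$-states.
\item[S5] For $q \neq q_{\mathrm{f}}$ a $\pr{lad}_q$-state offers some transition leaving $q$. For $q = q_{\mathrm{in}}$ it offers both.
\end{description}

\noindent
We abbreviate
\[ \pr{hi} \equiv \Nx(\pr{reg} \wedge I^+), \qquad \pr{lo} \equiv \Nx(\pr{reg} \wedge I^-), \qquad \pr{test}(\varphi) \equiv \Nx(\pr{start} \wedge \Nx \varphi) \; . \]
The error formula is $\eta \equiv \pr{test}(\eta_1 \vee \eta_2 \vee \eta_3)$, where
\begin{align*}
\eta_1 &\equiv (\pr{lad} \wedge I^-) \vee \Big( \pr{in} \Un \big( \pr{pos} \wedge \Nx(\pr{lad} \wedge I^-) \big) \Big), \\
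\eta_2 &\equiv \pr{in} \Un \Big( \pr{lad} \wedge \big( (I^+ \wedge \Nx(\pr{inc} \wedge \pr{lo})) \vee (I^- \wedge \Nx(\pr{inc} \wedge \pr{hi})) \big) \Big), \\
\eta_3 &\equiv \big( \pr{in} \wedge (\neg\pr{inc} \vee \pr{lo}) \big) \Un \bigvee_{c,b} \big( \pr{inc}_{c,b} \wedge \pr{hi} \wedge \Nx \zeta_{c,b} \big), \\
\zeta_{c,b} &\equiv \big( \pr{in} \wedge (\neg\pr{dec}_c \vee \pr{lo}) \big) \Un \big( \pr{zero}_c \vee (\pr{dec}_{c,1-b} \wedge \pr{hi}) \big) .
\end{align*}
The error $\eta_1$ is a round that begins outside $I^+$. The error $\eta_2$ is an increment whose register disagrees with the preceding ladder state. For $\eta_3$ think of a token that is put into $c$ by the first increment satisfying $\pr{hi}$, and removed by the next decrement of $c$ satisfying $\pr{hi}$. The error is a zero test of $c$ in between, or a removal with the wrong colour.

For a formula $I$ let $\eta[I]$ result from substituting $I$ for $I^+$ and $\pr{mk} \wedge \neg I$ for $I^-$. Finally, put
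\begin{align*}
\xi(I) &\equiv \pr{test}\Big( \pr{in} \Un \big( (\pr{lad} \wedge I) \vee (\pr{lad}_{q_0} \wedge \square^1 \pr{in}) \big) \Big), \\
\iota(I) &\equiv \pr{shape} \wedge (I \rightarrow \neg\eta[I]) \wedge (\pr{mk} \wedge \neg I \rightarrow \neg\xi(I)), \\
\Psi_T(I) &\equiv I \wedge \square\,\iota(I), \qquad\qquad \Phi_T \equiv \Psi_T(\square^1\pr{mk}) .
\end{align*}
The CTL formula $\Phi_T$ is computable from $T$.

\subsection{Halting Machines}

\begin{lem}\label{lem-halt}
Suppose that $T$ halts and that all states of $K$ satisfy $\iota(\square^1\pr{mk})$. Then $R_\infty$ is $\Delta^1_1(K)$.
\end{lem}

\proof
The first assumption of Lemma~\ref{lem-def} is a conjunct of $\iota$. Suppose the second fails, so that ordinals $\alpha_0 < \alpha_1 < \dots$ are safe for a well-founded marked state $u$. By $\iota$ we have $u \not\models \xi(R_\infty)$. Take $k$ from Lemma~\ref{lem-counter}.

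\emph{The path.} By S2 we can go from $u$ through a start state to a $\pr{lad}_{q_{\mathrm{in}}}$-state. From there we construct a path of $\pr{in}$-states in rounds $n = 0,1,\dots$. Suppose round $n$ begins in a $\pr{lad}_q$-state $y_n$. If $q = q_{\mathrm{f}}$, we stop. Otherwise note that $y_n$ is well-founded, because $u \not\models \xi(R_\infty)$. Also $\rho(y_n) \ge \alpha_n$, because otherwise $\eta_1$ would show that $\alpha_n$ is not safe. By (\ref{eq-descent}) and S4 we can descend to a $\pr{lad}_q$-state $w_n$ of rank exactly $\alpha_n$.

By S5 we can move from $w_n$ to a position $v_n$ for an offered transition leaving $q$. In $q_{\mathrm{in}}$ we choose the loop $k$ times and then the transition to $q_0$. We choose the colours so that consecutive increments of the same counter have different colours. By S3 we fix a register successor $x_n$ of $v_n$, and continue to a ladder successor $y_{n+1}$ for the target of the transition.

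\emph{The tokens.} Say that round $n$ \emph{hits} $i \in \mathbb{N}$ if $\rho(x_n) \ge \alpha_i$. The numbers hit by a round form an initial segment of $\mathbb{N}$. When $I^+$ and $I^-$ are interpreted by $R_{\alpha_i}$ and $R \setminus R_{\alpha_i}$, the position $v_n$ satisfies $\pr{hi}$ if round $n$ hits $i$, and $\pr{lo}$ if it does not. We have $w_n \in R_{\alpha_i}$ iff $i \le n$. As $\alpha_i$ is safe, the absence of the error $\eta_2$ shows that an increment round $n$ hits exactly the numbers $i \le n$.

If round $i$ increments $c$ with colour $b$, we say that it puts the token $i$ of colour $b$ into $c$. The token is removed by the first later round that decrements $c$ and hits $i$, if there is one. Round $i$ is the first increment round that hits $i$. So the absence of the error $\eta_3$ for $\alpha_i$ gives two facts: no round tests $c$ for zero while token $i$ is in $c$, and a round that removes the token has colour $b$.

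A decrement of $c$ removes an initial segment of the tokens in $c$. Hence these tokens always form a final segment of those put into $c$ so far, and their colours alternate. All tokens removed in one round have the same colour, so a decrement removes at most one token. Therefore the transitions of the rounds form a run of $\mathcal{S}_T$ with load $k$, where the value of a counter is its number of tokens.

By the choice of $k$ this run never reaches $q_{\mathrm{f}}$, so the construction never stops. The path is infinite, consists of $\pr{in}$-states and contains a $\pr{lad}_{q_0}$-state. Thus $u \models \xi(R_\infty)$, a contradiction. Lemma~\ref{lem-def} now gives the claim.\qed

\subsection{Non-Halting Machines}

\begin{lem}\label{lem-nonhalt}
If $T$ does not halt, then $\Phi_T$ is hard.
\end{lem}

\proof
Take the runs $\pi_k$ from Lemma~\ref{lem-counter}. In each of them we \emph{match} the $j$-th decrement of a counter with the $j$-th increment of that counter. The increment comes first, as there are no faults.

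Given $W$, add a greatest element $\top$ and call the elements of the resulting order \emph{values}. A value is \emph{ill-founded} if an infinite descending sequence starts in it. A \emph{history} is a finite sequence of triples $(t,b,\delta)$ of a transition, a colour and a value, such that the transitions form a prefix of some $\pi_k$ and every decrement has the colour of its matching increment. The set of histories is decidable and does not depend on $W$. For a non-empty history $h$ let $\theta(h)$ be the value in its last triple, unless that triple is a decrement. In this case let $\theta(h)$ be the value in the triple of the matching increment.

For values $\gamma,\delta$ and histories $h$ the structure $K_W$ has the following states, where $\epsilon$ is the empty history:
\[
\begin{array}{l|l}
\text{state} & \text{successors} \\ \hline
\pr{reg}(\delta) & \pr{reg}(\delta') \text{ for } \delta'<\delta; \quad \pr{start}(\delta) \\
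\pr{start}(\gamma) & \pr{lad}(\gamma,\epsilon,\gamma) \\
\pr{lad}(\gamma,h,\delta) & \pr{lad}(\gamma,h,\delta') \text{ for } \delta'<\delta; \quad \pr{start}(\delta); \\
 & \pr{pos}(\gamma,h') \text{ for all histories of the form } h' = h\,(t,b,\delta) \\
\pr{pos}(\gamma,h),\ h \neq \epsilon & \pr{lad}(\gamma,h,\gamma); \quad \pr{reg}(\theta(h))
\end{array}
\]
A ladder state is labelled with the control state reached by $h$, and a position with the last transition and colour of $h$. The initial state is $\pr{reg}(\top)$. This structure is computable from $W$. All states satisfy $\pr{shape}$; for S5 we use that every $\pi_k$ ends in $q_{\mathrm{f}}$.

Call $\delta$ the value of $\pr{reg}(\delta)$ and of $\pr{lad}(\gamma,h,\delta)$. A marked state is in $R_\infty$ iff its value is ill-founded. In particular, the initial state is in $R_\infty$ iff $W$ is ill-founded. So it suffices to show that every marked state $u$ satisfies the two implications in $\iota(R_\infty)$. Let $\gamma$ be the value of $u$. Its test begins in $\pr{lad}(\gamma,\epsilon,\gamma)$, and paths of $\pr{in}$-states preserve the first component $\gamma$.

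\emph{Case 1: $\gamma$ is not ill-founded.} All ladder states on these paths have values at most $\gamma$, so they are well-founded and every descent through them is finite. Once $q_0$ is reached, the history follows one finite run $\pi_k$. Hence $u \not\models \xi(R_\infty)$.

\emph{Case 2: $\gamma$ is ill-founded.} Every round begins with value $\gamma$, which excludes $\eta_1$. The register of an increment has the value of the preceding ladder state, which excludes $\eta_2$.

For $\eta_3$ note that each position has exactly one register, so it satisfies exactly one of $\pr{hi}$ and $\pr{lo}$. Thus the increment in a witness of $\eta_3$ is the first one on its path with an ill-founded value. Let it be the $j$-th increment of $c$, with colour $b$. The first $j-1$ decrements of $c$ match earlier increments, so they satisfy $\pr{lo}$. The $j$-th decrement satisfies $\pr{hi}$ and has colour $b$, so a witness of $\zeta_{c,b}$ can neither end there nor pass it. Between the $j$-th increment and the $j$-th decrement $c$ is positive, so there is no zero test of $c$. Hence $\zeta_{c,b}$ has no witness, and $u \not\models \eta[R_\infty]$.\qed

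\section{Undecidability of Relative Completeness}\label{sec:main}

We can now combine the lemmata.

\begin{thm}\label{thm-main}
Let $T$ be a two-counter machine.
\begin{enumerate}
\item If $T$ halts, then $\Mod(\Phi_T)$ is $\Pi^1_1$, and $\Phi_T$ has a sound and relative complete variant calculus. Its derivations use the rule $\mathrm{ELIM}$, one invariant and two variants, all three defined by recursion along computable well-orders.
\item If $T$ does not halt, then $\Mod(\Phi_T)$ is not coanalytic, $\Val(\Phi_T)$ is $\Sigma^1_1$-hard, and $\Phi_T$ has no sound and relative complete variant calculus.
\end{enumerate}
Hence it is undecidable whether a CTL formula has a variant calculus that is sound and relative complete for all arithmetical machines.
\end{thm}

\proof
The second claim follows from Lemmata~\ref{lem-nonhalt} and~\ref{lem-hard}. Let $T$ halt. Consider the following condition on a structure $K$ and a set $S$ of reachable marked states:
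\begin{quote}
every state in $S$ has a successor in $S$, every other reachable marked state is well-founded, and $K \models \Psi_T(S)$.
\end{quote}
It is $\Pi^1_1$, because the only occurrence of $\square^1$ in $\Psi_T(S)$ is negative. It holds iff $S$ is the reachable part of $R_\infty$ and $K \models \Phi_T$. In this case $S$ is $\Delta^1_1(K)$, by Lemma~\ref{lem-halt} applied to the reachable part of $K$. So $K \models \Phi_T$ iff some $S \in \Delta^1_1(K)$ satisfies the condition, and $\Mod(\Phi_T)$ is $\Pi^1_1$ by F3.

For the calculus, note that $\Nx$, $\Un$ and $\square$ are expressible in arithmetic. So the first two antecedents of ELIM are first-order statements about $I$ and $t$. The third is the conjunction of a first-order statement about $I$ and the statement that no infinite path of $\pr{in}$-states begins in a certain set $B$. Here $B$ consists of the $\pr{lad}_{q_0}$-states in the tests of reachable marked states outside $I$, and is arithmetical in $I$. We discharge the latter statement by a second variant, which must decrease along all paths of $\pr{in}$-states from $B$. This defines a variant calculus, which is sound by Lemma~\ref{lem-rule}.

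Now let $M \models \Phi_T$, and restrict $M$ to its reachable states. Lemma~\ref{lem-halt} does not refer to the initial state, so $R_\infty$ is $\Delta^1_1$. By F4 the ranks of the well-founded marked states lie below a computable ordinal $\alpha$. We take $I = R_\alpha = R_\infty$ and $t = \min(\rho,\alpha)$, both defined by the recursion (\ref{eq-rec}). The steps on paths of $\pr{in}$-states from $B$ form a well-founded $\Delta^1_1$ relation. By F4 its ranks also lie below a computable ordinal, and the recursion (\ref{eq-rec}) with $\pr{in}$ in place of $\pr{mk}$ defines the second variant. Hence $M \vdash \Phi_T$.\qed

It does not help to allow a translation into some other syntax.

\begin{cor}\label{cor-fragment}
Let $\mathcal{F}$ be a set of CTL$^*$ formulae, each of which has a sound and relative complete variant calculus. There is no total computable map $f$ from CTL to $\mathcal{F}$ such that $f(\Phi)$ is equivalent to $\Phi$ whenever $\Phi$ has such a calculus.
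\end{cor}

\proof
Otherwise $\Phi$ would have such a calculus iff it is equivalent to $f(\Phi)$. Equivalence of CTL$^*$ formulae is decidable~\cite{Eme90}.\qed

\subsection{Bounded Non-Determinism}

On finitely branching structures $\square^1$ is expressible in arithmetic by K\"onig's lemma, so there every CTL formula has a complete calculus. A single fairness constraint changes this. Let $\pr{aux}$ be a new proposition. Let $\square^1_{\mathrm{fair}}\varphi$ say that $\varphi$ holds throughout some infinite path on which $\neg\pr{aux}$ holds infinitely often.

\begin{thm}\label{thm-fair}
It is undecidable whether a formula of CTL with the operator $\square^1_{\mathrm{fair}}$ has a variant calculus that is sound and relative complete for the arithmetical machines with at most two successors per state.
\end{thm}

\proof
For a structure $K$ let $K^\dagger$ have the same states. It has an edge from $x$ to $y$ iff $y \models \neg\pr{aux}$ and $K$ has a path of positive length from $x$ to $y$ whose inner states all satisfy $\pr{aux}$. Translate CTL formulae by
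\begin{align*}
(\Nx\varphi)^\dagger &\equiv \Nx \big( \pr{aux} \Un (\neg\pr{aux} \wedge \varphi^\dagger) \big), \\
(\varphi \Un \psi)^\dagger &\equiv (\pr{aux} \vee \varphi^\dagger) \Un (\neg\pr{aux} \wedge \psi^\dagger), \\
(\square^1\varphi)^\dagger &\equiv \square^1_{\mathrm{fair}} (\pr{aux} \vee \varphi^\dagger) ,
\end{align*}
leaving propositions and Boolean connectives unchanged. By induction, a state outside $\pr{aux}$ satisfies $\varphi^\dagger$ in $K$ iff it satisfies $\varphi$ in $K^\dagger$. Put $\Phi'_T \equiv \neg\pr{aux} \wedge \Phi_T^\dagger$.

The map $K \mapsto K^\dagger$ is arithmetical. If $T$ halts, then $\Mod(\Phi'_T)$ and $\Val(\Phi'_T)$ are therefore $\Pi^1_1$ by Theorem~\ref{thm-main} and F1, and Lemma~\ref{lem-pi} provides a calculus.

If $T$ does not halt, identify the states of $K_W$ with $\mathbb{N}$. Define $\hat{K}_W$ by adding the $\pr{aux}$-states $(x,n) \in \mathbb{N}^2$ and $\bot$, and giving each state an ordered pair of successors:
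\[ x \mapsto \big( (x,0), \bot \big), \qquad \bot \mapsto (\bot,\bot), \qquad (x,n) \mapsto \begin{cases} \big( (x,n+1), n \big) & \text{if } x \to n \text{ in } K_W, \\ \big( (x,n+1), \bot \big) & \text{otherwise.} \end{cases} \]
On $\mathbb{N}$ the structure $\hat{K}_W^\dagger$ is $K_W$. So $\hat{K}_W \models \Phi'_T$ iff $W$ is ill-founded, and Lemma~\ref{lem-hard} applies.\qed

\subsection{Regular Tree Languages}

A set $L$ of labelled infinite binary trees is \emph{Wadge reducible} to $L'$ if it is the preimage of $L'$ under a continuous map. Let $\mathrm{WF}$ be the regular language of $\{0,1\}$-labelled trees with finitely many $1$s on every branch. It is coanalytic and complete, i.e. a set of trees is Wadge reducible to $\mathrm{WF}$ iff it is coanalytic~\cite{NW03}.

\begin{thm}\label{thm-trees}
For a language $L$ of infinite binary trees, given by a non-deterministic parity automaton, each of the following questions is undecidable: whether $L$ is analytic, whether it is coanalytic, whether it is Wadge reducible to $\mathrm{WF}$, and whether it is Wadge equivalent to $\mathrm{WF}$.
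\end{thm}

\proof
A tree labelled by sets of propositions is a structure, with the root as initial state. Let $L_T$ be the set of trees satisfying $\Phi'_T$. It is definable in monadic second-order logic, so automata for $L_T$ and its complement can be computed from $T$~\cite{Rab69}.

If $T$ halts, then $L_T$ is coanalytic by the previous proof. Otherwise the unfolding of $\hat{K}_W$ depends continuously on $W$ and belongs to $L_T$ iff $W$ is ill-founded, so $L_T$ is not coanalytic. This settles the first three questions.

For the last one, add to $L_T$ all trees whose root satisfies $\pr{aux}$ and which have only finitely many $\neg\pr{aux}$-nodes on each branch. The result is regular, and $\mathrm{WF}$ reduces to it. As the roots of the trees in $L_T$ satisfy $\neg\pr{aux}$, the result is coanalytic iff $L_T$ is.\qed

\section{Discussion and Conclusions}\label{sec:discussion}

The line of work in~\cite{HA11,FRS24,SFR26} enlarges a temporal fragment by adding variant rules for one operator after another. For arithmetical machines and the proof obligations of Definition~\ref{def-calculus}, there is a largest set of CTL formulae that each admit a complete calculus. We have shown that this set is undecidable, and that no computable translation into a well-behaved part of CTL$^*$ captures it. The restriction on invariants matters. If they may quantify over infinite sets with the standard semantics, then $\square^1\pr{mk}$ is itself a state formula, and the reasoning about traces moves into the proof obligations.

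Complexity arguments have been used before to exclude proof methods for a particular verification problem, for instance by Sistla for non-deterministic specifications~\cite{Sis89}. Our result concerns the dependence on the formula. It holds in a propositional logic whose satisfiability and equivalence problems are decidable, and it needs neither quantification over data nor relations between traces. Lemma~\ref{lem-def} also has a positive use. It shows that ordinary invariants and variants are complete for some formulae that assert the existence of an infinite trace.

For regular tree languages, Theorem~\ref{thm-trees} shows that Murlak's algorithm for deterministic automata~\cite{Mur08} has no extension to arbitrary automata. The theorem says nothing about deciding whether a regular language is Borel, since the halting case only gives a coanalytic upper bound. We also leave open the exact degree of undecidability. The reduction proves $\Sigma^0_1$-hardness, and we do not know whether the CTL formulae with a complete variant calculus are recursively enumerable.

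\end{document}
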